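# PEAK LOAD MINIMIZATION IN LOAD COUPLED NETWORKS WITH AN ITERATION BOUND THAT DEPENDS ONLY ON THE OPTIMAL SINR AND THE ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study power control for minimizing the largest base station load in the load coupled interference model. Cavalcante and Stańczak solve this problem by bisection with a fixed point oracle, which gives a certificate after finitely many iterations unless the probed load is optimal. We replace their oracle by a single linear system, and no load is exceptional. For a feasible network with $M$ base stations, $N$ users, and known gains, our algorithm returns a power allocation whose peak load is certified to be within a factor $1+\epsilon$ of the minimum. It needs $O(\Lambda\ln(2\Lambda/\epsilon))$ iterations, where $\Lambda=\max\{1,\ln(1+\gamma^\star)\}$ and $\gamma^\star$ is the largest signal-to-interference-plus-noise ratio (SINR) at the optimum. The initialization and each iteration cost $O(MN+M^3)$ exact real operations. The algorithm need not know $\gamma^\star$, and the iteration bound has no other dependence on the network. In contrast, on networks with $\gamma^\star<10$, the earlier oracle can be arbitrarily slow. On such networks, any method that only evaluates the usual load and power mappings, and treats base stations with equal histories alike, can need $M-O(\log M)$ evaluations to come within a factor of two.

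***Index Terms*—** Power control, load coupling, majorization-minimization, iteration complexity

## 1. INTRODUCTION

The load of a base station is the long-term fraction of its resource blocks that carry data. A heavily loaded station has no room for new traffic, and its interference raises the load of its neighbors. The load coupled model describes this feedback with one nonlinear equation per station [2], and it has become a common basis for power planning [3, 4].

Within this model, Cavalcante and Stańczak [1] minimize the peak load subject to a power limit. They prove that a feasible instance has a unique solution, in which all loads are equal and some station uses full power. They locate the common load by bisection. Their oracle runs two fixed point iterations, and it gives a certificate in finite time whenever the probed load differs from the optimum. No bound on that time is given.

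Related convergence guarantees depend on the conditioning of the instance. Fixed point iterations of positive concave mappings converge geometrically if a fixed point exists [5], but their speed is limited by a spectral radius that can be arbitrarily close to one [6]. Normalized iterations for max-min problems [7] also have rates that depend on the network. The matrix iteration of Boche and Schubert for power minimization is superlinearly convergent [8], which is an asymptotic property. For linear Perron problems, the nearly linear running times in [9] contain logarithms of condition numbers.

In this study we show that, for a given accuracy, the number of iterations needed to minimize the peak load can be bounded by one physical quantity: the largest spectral efficiency $\ln(1+\gamma^\star)$ of a link at the optimum. The main result (Proposition 5) gives a certified $(1+\epsilon)$-approximation after an initialization and at most $48\Lambda\ln(12\Lambda/\epsilon)$ linear systems of size $M$. For given $\gamma^\star$, this number is independent of the numbers of stations and users, the gains, the noise, the power limit, and the distance to infeasibility. To our knowledge, no bound of this type was known for the problem. A variant with exact steps also converges quadratically, given an upper bound on $\gamma^\star$. Two examples show that neither the oracle in [1] nor a broad class of related iterations admits such a bound. Our algorithm is centralized and needs the gains.

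Several ingredients are borrowed. Siomina and Yuan [2] use tangents of the load function at fixed power, and they give the linear feasibility criterion that reappears in our initialization. The tangent of the reciprocal rate with respect to the reciprocal SINR is used for scheduling and power control by Jiao et al. [10]. For their method, Khan [11] finds a local contraction factor of about $1-2/\ln\gamma$ along the power of a single link with SINR $\gamma$. Geometric interpolation of powers is standard for log-convex interference functions [12], and testing a surrogate at a point between the iterate and the optimum is standard in convex optimization [13]. The new step is a global inequality for the coupled network (Proposition 3), which turns the failure of one linear system into a lower bound on the optimal load.

## 2. SYSTEM MODEL

We write $\mathbb R_+$ and $\mathbb R_{++}$ for the nonnegative and the positive reals. Inequalities between vectors or matrices hold entrywise. Operation counts refer to exact real arithmetic, with unit cost for the four basic operations, comparisons, $\exp$, and $\ln$.

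The model is that of [1]. Base station $i\in\mathcal M:=\{1,\dots,M\}$ serves a nonempty set $\mathcal N_i$ of users, and these sets partition $\{1,\dots,N\}$. There are $K$ resource blocks, each with bandwidth $B$ and noise power $\sigma^2>0$. User $j$ requests the rate $d_j>0$, and its gain from station $i$ is $g_{i,j}>0$. For loads $\boldsymbol\rho\in\mathbb R_+^M$ and powers $\boldsymbol p\in\mathbb R_{++}^M$, the SINR of user $j\in\mathcal N_i$ is

$$s_j(\boldsymbol\rho,\boldsymbol p):=\frac{p_ig_{i,j}}{\sum_{k\ne i}\rho_kp_kg_{k,j}+\sigma^2}.$$

With $a_j:=d_j\ln2/(KB)$ and $h(s):=1/\ln(1+s)$, station $i$ needs the fraction

$$f_i(\boldsymbol\rho,\boldsymbol p):=\sum_{j\in\mathcal N_i}a_j\,h\big(s_j(\boldsymbol\rho,\boldsymbol p)\big)$$

of its resource blocks. The load induced by $\boldsymbol p$ is a fixed point of the load mapping $T_{\boldsymbol p}:\boldsymbol\rho\mapsto[f_i(\boldsymbol\rho,\boldsymbol p)]_{i\in\mathcal M}$. The power mapping of [1, 4], needed only in Section 4, is $P_{\boldsymbol\rho}:\boldsymbol p\mapsto[p_if_i(\boldsymbol\rho,\boldsymbol p)/\rho_i]_{i\in\mathcal M}$ for $\boldsymbol\rho>\boldsymbol0$, extended to $\mathbb R_+^M$ by continuity.

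Two standard results are used throughout.

**Fact 1.** [2, 14] The set $\mathrm{Fix}(T_{\boldsymbol p})$ of fixed points has at most one element. If $T_{\boldsymbol p}(\boldsymbol\rho')\le\boldsymbol\rho'$ for some $\boldsymbol\rho'\in\mathbb R_+^M$, then the fixed point exists and is at most $\boldsymbol\rho'$.

**Fact 2.** Let $\boldsymbol H\in\mathbb R_+^{M\times M}$, $\boldsymbol b,\boldsymbol p\in\mathbb R_{++}^M$, and $x>0$ satisfy $\boldsymbol{Hp}+\boldsymbol b\le x\boldsymbol p$. Then $x\boldsymbol I-\boldsymbol H$ has a nonnegative inverse, and $\boldsymbol0<(x\boldsymbol I-\boldsymbol H)^{-1}\boldsymbol b\le\boldsymbol p$.

Fact 2 follows from the Neumann series, because $\boldsymbol H/x$ is a contraction in the maximum norm weighted by $\boldsymbol p$.

## 3. THE PROPOSED ALGORITHM

Let $\mathcal P:=\,]0,p_{\max}]^M$ be the set of admissible power vectors. We address the following problem.

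**Problem 1.**

$$\begin{array}{ll}\min._{(\boldsymbol\rho,\boldsymbol p)\in\mathbb R_{++}^M\times\mathcal P}&\|\boldsymbol\rho\|_\infty\\ \text{s.t.}&\boldsymbol\rho\in\mathrm{Fix}(T_{\boldsymbol p}).\end{array}$$

**Fact 3.** [1, Propositions 1 and 2] Problem 1 has a solution if and only if $\mathrm{Fix}(T_{\boldsymbol p})\neq\emptyset$ for some $\boldsymbol p\in\mathbb R_{++}^M$. The solution is unique, and it has the form $(c^\star\boldsymbol1,\boldsymbol p^\star)$ with $\|\boldsymbol p^\star\|_\infty=p_{\max}$.

Except in Proposition 4, which decides existence, we assume that the solution exists. We set

$$s_j^\star:=s_j(c^\star\boldsymbol1,\boldsymbol p^\star),\quad\gamma^\star:=\max_js_j^\star,\quad R^\star:=\ln(1+\gamma^\star),\quad\Lambda:=\max\{1,R^\star\}.$$

For a positive differentiable function $\varphi$ on $\mathbb R_{++}$, define

$$\eta_\varphi(z):=-\frac{z\varphi'(z)}{\varphi(z)},\qquad\alpha_\varphi(z):=(1-\eta_\varphi(z))\varphi(z),\qquad\beta_\varphi(z):=z\,\eta_\varphi(z)\varphi(z).$$

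Intermediate iterates may have SINRs far above $\gamma^\star$, so we modify $h$ at large arguments. Given a guess $R>0$ for $R^\star$, let $\Gamma:=e^R-1$. The functions $h_R^+$ and $h_R^-$ equal $h$ on $]0,\Gamma]$, and for $s>\Gamma$ they are

$$h_R^+(s):=\alpha_h(\Gamma)+\frac{\beta_h(\Gamma)}s,\qquad h_R^-(s):=h(\Gamma)\Big(\frac\Gamma s\Big)^{\eta_h(\Gamma)}.$$

Both are decreasing and continuously differentiable. The first will produce power allocations, and the second will produce lower bounds that are valid even if the guess is wrong.

**Proposition 1.** *For all $R,s,z>0$, the following hold:*

*(i) If $\varphi\in\{h,h_R^+,h_R^-\}$, then $\alpha_\varphi(z)>0$, $\beta_\varphi(z)\ge1$, and $\varphi(s)\le\alpha_\varphi(z)+\beta_\varphi(z)/s$, with equality for $s=z$.*

*(ii) If $\varphi\in\{h,h_R^-\}$, then $\eta_\varphi(z)<1$ and $\varphi(s)\ge\varphi(z)(z/s)^{\eta_\varphi(z)}$. For $\varphi=h_R^-$, we also have $\eta_\varphi(z)\ge1/(1+R)$.*

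*(iii) $h_R^-(s)\le h(s)\le h_R^+(s)\le\frac12+\frac1s$, and $h(s)\ge\frac1{2+\ln(1+s)}+\frac1s$.*

*Proof.* With $t=\ln(1+z)$, differentiation gives

$$\eta_h(z)=\frac{1-e^{-t}}t\in\Big[\frac1{1+t},1\Big[,\qquad\beta_h(z)=\Big(\frac{\sinh(t/2)}{t/2}\Big)^2\ge1.$$

The first expression decreases with $t$, and the second increases.

(i) Beyond $\Gamma$, the function $\beta_\varphi$ is constant for $h_R^+$ and increasing for $h_R^-$, and $\alpha_\varphi$ stays positive. The derivative of $y\mapsto\varphi(1/y)$ is $\beta_\varphi(1/y)$, so this function is concave in all three cases. Its tangent at $1/z$ is $y\mapsto\alpha_\varphi(z)+\beta_\varphi(z)y$.

(ii) For $\varphi=h_R^-$ we have $\eta_\varphi(z)=\eta_h(\min\{z,\Gamma\})$, which gives the bounds on $\eta_\varphi$. In both cases $\eta_\varphi$ is nonincreasing, so $\ln\varphi(s)$ is convex in $\ln s$ and lies above its tangent at $\ln z$.

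(iii) The first two inequalities follow from (ii) and (i) with $\varphi=h$ and $z=\Gamma$. Now let $t=\ln(1+s)$. Then $\frac12+\frac1s=\frac12\coth\frac t2\ge\frac1t=h(s)$. This bound extends to $h_R^+$ because $h_R^+(s)-1/s$ is nonincreasing for $s\ge\Gamma$. Finally, $s\ge t+t^2/2$ gives $\frac1s\le\frac1t-\frac1{2+t}$. □

Given one cost function $\varphi_j$ per user, we call $(c,\boldsymbol p)\in\mathbb R_{++}\times\mathcal P$ *feasible for these costs* if

$$\sum_{j\in\mathcal N_i}a_j\varphi_j\big(s_j(c\boldsymbol1,\boldsymbol p)\big)\le c\quad\text{for every }i\in\mathcal M.\tag{1}$$

If all costs equal $\varphi$, we say that the pair is *$\varphi$-feasible*.

**Proposition 2.** *(i) If $(c,\boldsymbol p)$ is $h$-feasible, and in particular if it is $h_R^+$-feasible, then $\boldsymbol p$ induces a load $\boldsymbol\rho$ with $c^\star\le\|\boldsymbol\rho\|_\infty\le c$.*

*(ii) Let $\varphi\in\{h,h_R^-\}$. Suppose that $(\bar c,\bar{\boldsymbol p})$ is $\varphi$-feasible with equality in (1) for every $i$, and that $\|\bar{\boldsymbol p}\|_\infty=p_{\max}$. Then every $\varphi$-feasible pair $(c,\boldsymbol p)$ has $c\ge\bar c$.*

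*Proof.* (i) Apply Fact 1 with $\boldsymbol\rho'=c\boldsymbol1$.

(ii) Suppose that $\lambda:=\bar c/c>1$. Let $i$ attain $\nu:=\min_kp_k/\bar p_k$, and note that $\nu\le1$ because $\|\bar{\boldsymbol p}\|_\infty=p_{\max}$. The interference plus noise of each user at $(c,\boldsymbol p)$ is at least $\nu/\lambda$ times its value at $(\bar c,\bar{\boldsymbol p})$. Hence $s_j(c\boldsymbol1,\boldsymbol p)\le\lambda\bar s_j$ for $j\in\mathcal N_i$, where $\bar s_j:=s_j(\bar c\boldsymbol1,\bar{\boldsymbol p})$. Proposition 1(ii) gives $\varphi(\lambda\bar s_j)>\varphi(\bar s_j)/\lambda$. The sum in (1) for station $i$ therefore exceeds $\bar c/\lambda=c$, a contradiction. □

We can now describe the oracle. For costs $\varphi_j(s)=\alpha_j+\beta_j/s$ with positive coefficients, define a diagonal matrix $\boldsymbol A$, a matrix $\boldsymbol C$ with zero diagonal, and a vector $\boldsymbol b$ by

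$$A_{ii}:=\sum_{j\in\mathcal N_i}a_j\alpha_j,\qquad C_{ik}:=\sum_{j\in\mathcal N_i}\frac{a_j\beta_jg_{k,j}}{g_{i,j}}\ \ (k\ne i),\qquad b_i:=\sum_{j\in\mathcal N_i}\frac{a_j\beta_j\sigma^2}{g_{i,j}}.\tag{2}$$

Multiplying (1) by $p_i$ shows that $(x,\boldsymbol p')\in\mathbb R_{++}\times\mathcal P$ is feasible for these costs if and only if

$$(\boldsymbol A+x\boldsymbol C)\boldsymbol p'+\boldsymbol b\le x\boldsymbol p'.\tag{3}$$

We say that the load $x>0$ is *accepted* if the linear system

$$(x\boldsymbol I-\boldsymbol A-x\boldsymbol C)\boldsymbol p'=\boldsymbol b\tag{4}$$

has a unique solution and this solution lies in $\mathcal P$. By Fact 2, $x$ is accepted if and only if (3) holds for some $\boldsymbol p'\in\mathcal P$. Since (3) implies $\boldsymbol C\boldsymbol p'<\boldsymbol p'$, every load above an accepted load is also accepted. Forming and solving (4) takes $O(MN+M^3)$ operations.

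The *oracle at a $\varphi$-feasible pair $(c,\boldsymbol p)$* applies this test with the tangent costs

$$z_j:=s_j(c\boldsymbol1,\boldsymbol p),\qquad\alpha_j:=\alpha_\varphi(z_j),\qquad\beta_j:=\beta_\varphi(z_j).\tag{5}$$

By Proposition 1(i), it accepts $c$, and each accepted $x$ yields a new $\varphi$-feasible pair $(x,\boldsymbol p')$. The next result shows that rejections are informative as well.

**Proposition 3.** *Let $\varphi=h_R^-$ with any $R>0$, or let $\varphi=h_R^+$ with $R\ge R^\star$. If $(c,\boldsymbol p)$ is $\varphi$-feasible and $c\ge c^\star$, then the oracle at $(c,\boldsymbol p)$ accepts every load*

$$x\ge c-\frac{c-c^\star}{2+2R}.$$

*Proof.* Set $\theta:=1/(1+2R)$, $\lambda:=c/c^\star\ge1$, and $\tau:=1+\theta(1-1/\lambda)$. We first prove that

$$\tau\alpha_\varphi(z)+\beta_\varphi(z)\,z^{\theta-1}(\lambda/s)^\theta\le(1-\theta)\varphi(z)+\theta\lambda\varphi(s)\tag{6}$$

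for all $z,s>0$, with the restriction $s\le\Gamma$ if $\varphi=h_R^+$.

Let $\varphi=h_R^-$, and write $\eta:=\eta_\varphi(z)$ and $y:=\lambda z/s$. After division by $\varphi(z)$, Proposition 1(ii) reduces (6) to

$$\tau(1-\eta)+\eta y^\theta\le1-\theta+\theta\lambda^{1-\eta}y^\eta.\tag{7}$$

The three weights $\theta$, $\theta(1-\eta)$, and $\eta-\theta(2-\eta)$ add up to $\eta$. They are nonnegative because $1/(1+R)\le\eta<1$. With these weights divided by $\eta$, the geometric mean of $\lambda^{1-\eta}y^\eta$, $1/\lambda$, and $1$ is $y^\theta$. The inequality of arithmetic and geometric means thus gives

$$\eta y^\theta\le\theta\lambda^{1-\eta}y^\eta+\theta(1-\eta)/\lambda+\eta-\theta(2-\eta).$$

Adding $\tau(1-\eta)$ to both sides yields (7).

Let $\varphi=h_R^+$ and $s\le\Gamma$. For $z\le\Gamma$, all terms of (6) are the same as for $h_R^-$. For $z\geq\Gamma$, the coefficients $\alpha_\varphi(z)$ and $\beta_\varphi(z)$ are constant. The left side of (6) minus the right side then depends on $\xi:=1/z$ only through

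$$\beta_h(\Gamma)\big[\xi^{1-\theta}(\lambda/s)^\theta-(1-\theta)\xi\big].$$

This expression is nondecreasing for $0<\xi\le\lambda/s$. Since $1/z\le1/\Gamma\le\lambda/s$, inequality (6) at $z$ follows from (6) at $\Gamma$.

We now construct a pair that is feasible for the costs (5). Let

$$x_0:=c/\tau,\qquad p_i':=\tau\lambda^{-\theta}p_i^{1-\theta}(p_i^\star)^\theta.$$

From $\tau\le1+\theta\ln\lambda\le\lambda^\theta$ we obtain $\boldsymbol p'\in\mathcal P$. Moreover, $x_0p_k'=(cp_k)^{1-\theta}(c^\star p_k^\star)^\theta$. For $j\in\mathcal N_i$, Hölder's inequality gives

$$\sum_{k\ne i}x_0p_k'g_{k,j}+\sigma^2\le\Big(\sum_{k\ne i}cp_kg_{k,j}+\sigma^2\Big)^{1-\theta}\Big(\sum_{k\ne i}c^\star p_k^\star g_{k,j}+\sigma^2\Big)^\theta.$$

Hence $s_j':=s_j(x_0\boldsymbol1,\boldsymbol p')\ge\tau z_j^{1-\theta}(s_j^\star/\lambda)^\theta$. Under either hypothesis, (6) applies with $s=s_j^\star$, and $\varphi(s_j^\star)\le h(s_j^\star)$. Therefore, for every $i$,

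$$\tau\sum_{j\in\mathcal N_i}a_j\Big(\alpha_j+\frac{\beta_j}{s_j'}\Big)\le(1-\theta)\sum_{j\in\mathcal N_i}a_j\varphi(z_j)+\theta\lambda\sum_{j\in\mathcal N_i}a_jh(s_j^\star)\le(1-\theta)c+\theta\lambda c^\star=c.$$

Thus $x_0$ and all larger loads are accepted. Finally,

$$c-x_0=\frac{\theta(c-c^\star)}\tau\ge\frac{\theta(c-c^\star)}{1+\theta}=\frac{c-c^\star}{2+2R}.\qquad□$$

The order $1/R$ in Proposition 3 is sharp for large $R$. To see this, take $M=N=a_1=1$ and $p_{\max}g_{1,1}/\sigma^2=e^R-1$, so that $R^\star=R$ and $c^\star=1/R$. At the feasible pair with $\ln(1+z_1)=R/2$ and $c=2/R$, every accepted load exceeds $\alpha_h(z_1)\ge(1-2/R)c=c-4(c-c^\star)/R$.

A poor starting point would bring back a dependence on the gains. The next result avoids it.

**Proposition 4.** *With $O(MN+M^3)$ operations we can decide whether Problem 1 has a solution and, if so, compute a pair $(c_0,\boldsymbol p_0)$ with $c_0\le(2+R^\star)c^\star$ that is $h_R^+$-feasible and $h_R^-$-feasible for every $R>0$.*

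*Proof.* Form (2) with $\alpha_j=1/2$ and $\beta_j=1$. By Proposition 1(iii), a pair that is feasible for these costs is feasible for $h$, $h_R^+$, and $h_R^-$.

Suppose that Problem 1 has a solution, and let $\nu:=1+R^\star/2$. The last inequality of Proposition 1(iii) gives

$$(\boldsymbol A/\nu+c^\star\boldsymbol C)\boldsymbol p^\star+\boldsymbol b\le c^\star\boldsymbol p^\star.$$

Multiplying by $\nu\ge1$ shows that $\nu c^\star$ is accepted. Fact 2 also shows that $\boldsymbol v:=(\boldsymbol I-\boldsymbol C)^{-1}\boldsymbol b$ exists and is positive. We can therefore report infeasibility if $\boldsymbol I-\boldsymbol C$ is singular or $\boldsymbol v$ is not positive (compare [2, Theorems 8 and 11]).

Assume now that $\boldsymbol v>\boldsymbol0$. Fact 2 applied to $\boldsymbol{Cv}+\boldsymbol b=\boldsymbol v$ gives $\boldsymbol W:=(\boldsymbol I-\boldsymbol C)^{-1}\boldsymbol A\ge\boldsymbol0$. System (4) is equivalent to $(x\boldsymbol I-\boldsymbol W)\boldsymbol p'=\boldsymbol v$. By Fact 2 again, $x$ is accepted if and only if

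$$\boldsymbol{Wp}+\boldsymbol v\le x\boldsymbol p\quad\text{for some }\boldsymbol p\in\mathcal P.\tag{8}$$

Give the complete directed graph on $\mathcal M$, including loops, the weights $Z_{ik}:=\max\{W_{ik},v_i/p_{\max}\}>0$. Let $\chi$ be the largest geometric mean of the weights along a cycle. Karp's algorithm [15], applied to the logarithms of the weights, computes $\chi$ with $O(M^3)$ operations.

Condition (8) implies $Z_{ik}p_k\le xp_i$ for all $i,k$. Multiplying along cycles shows that every accepted load is at least $\chi$. Conversely, let $p_i$ be the largest product of the weights $Z_{lk}/\chi$ along a walk starting at $i$, including the empty walk. This maximum exists because no cycle has a product above one, and it satisfies $Z_{ik}p_k\le\chi p_i$. After scaling to $\|\boldsymbol p\|_\infty=p_{\max}$, we obtain $W_{ik}p_k\le\chi p_i$ and $v_i\le\chi p_i$. Hence $(M+1)\chi$ is accepted, and Problem 1 has a solution by Facts 1 and 3.

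Now bisect $[\chi,(M+1)\chi]$ at geometric midpoints. After $\lceil\log_2\log_2(M+1)\rceil$ tests, the upper end $c_0$ is accepted and is at most twice the infimum of the accepted loads. Thus $c_0\le2\nu c^\star$, and (4) provides $\boldsymbol p_0$. After one reduction of $\boldsymbol W$ to Hessenberg form, which costs $O(M^3)$ operations, each of these tests costs $O(M^2)$ operations [16]. □

Algorithm 1 maintains an interval of length $w$ below the current load $c$. It probes a point near the upper end, chosen so that both answers of the oracle shorten the interval by the same factor. Algorithm 2 doubles the guess $R$ until the upper and lower bounds agree to the required accuracy.

> **Algorithm 1:** Interval search with one linear system per step.
>
> **Data:** $R>0$; $\varphi\in\{h_R^+,h_R^-\}$; number of steps $n$; the pair $(c_0,\boldsymbol p_0)$ of Proposition 4.
>
> **Result:** A $\varphi$-feasible pair $(c,\boldsymbol p)$ and a length $w$.
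>
> 1. $(c,\boldsymbol p)\leftarrow(c_0,\boldsymbol p_0)$; $w\leftarrow c_0$; $\mu\leftarrow1/(3+2R)$.
> 2. **repeat** $n$ **times**
>    - $x\leftarrow c-\mu w$; solve (4) with the costs (5);
>    - **if** $x$ is accepted **then** $(c,\boldsymbol p)\leftarrow(x,\boldsymbol p')$;
>    - in either case, $w\leftarrow(1-\mu)w$.
> 3. **return** $(c,\boldsymbol p,w)$.

> **Algorithm 2:** Certified peak load minimization.
>
> **Data:** The network; accuracy $\epsilon\in\,]0,1]$.
>
> **Result:** A power allocation and bounds $(c_{\rm low},c_{\rm up})$.
>
> 1. Compute $(c_0,\boldsymbol p_0)$ or report infeasibility (Proposition 4).
> 2. **for** $R=1,2,4,\dots$ **do**
>    - $n\leftarrow\lceil(3+2R)\ln(3(2+R)/\epsilon)\rceil$;
>    - $(c^+,\boldsymbol p^+,w)\leftarrow$ Algorithm 1 with $\varphi=h_R^+$;
>    - $(c^-,\boldsymbol p^-,w)\leftarrow$ Algorithm 1 with $\varphi=h_R^-$;
>    - **if** $c^+\le(1+\epsilon)(c^--w)$ **then return** $\boldsymbol p^+$, $c_{\rm low}=c^--w$, $c_{\rm up}=c^+$.

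**Proposition 5 (main result).** *Assume that Problem 1 has a solution, and let $\epsilon\in\,]0,1]$.*

*(i) If $R\ge R^\star$, then Algorithm 1 with $\varphi=h_R^+$ and $n=\lceil(3+2R)\ln((2+R)/\epsilon)\rceil$ returns a power allocation in $\mathcal P$ with peak load at most $(1+\epsilon)c^\star$.*

*(ii) Algorithm 2, which uses no information about $R^\star$, returns a power allocation in $\mathcal P$ whose induced load $\boldsymbol\rho$ satisfies*

$$c_{\rm low}\le c^\star\le\|\boldsymbol\rho\|_\infty\le c_{\rm up}\le(1+\epsilon)c_{\rm low}.$$

*After the initialization it solves at most $48\Lambda\ln(12\Lambda/\epsilon)$ linear systems. Its total cost is $O\big((MN+M^3)\Lambda\ln(2\Lambda/\epsilon)\big)$ operations, with an absolute implied constant.*

*Proof.* In Algorithm 1 the pair $(c,\boldsymbol p)$ is always $\varphi$-feasible. The number $c-w$ starts at zero, is unchanged by an acceptance, and increases after a rejection. In particular, all probed loads are positive.

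We claim that, for $\varphi$ and $R$ as in Proposition 3, every step preserves

$$c-w\le c^\star.\tag{9}$$

Only rejections need checking. Suppose that a rejection violates (9), so that $c-c^\star>(1-\mu)w$ before the update. Since $1-\mu=(2+2R)\mu$, the probed load satisfies $x=c-\mu w>c-(c-c^\star)/(2+2R)$. By Proposition 3 it is accepted, a contradiction.

After $n$ steps, Proposition 4 gives

$$w=(1-\mu)^nc_0\le e^{-n/(3+2R)}(2+R^\star)c^\star.\tag{10}$$

(i) By (9) and (10), $c\le c^\star+w\le(1+\epsilon)c^\star$. Now use Proposition 2(i).

(ii) For every $R$, inequality (9) gives $c^--w\le c^\star$, and Proposition 2(i) gives $c^\star\le\|\boldsymbol\rho\|_\infty\le c^+$. The stated inequalities therefore hold whenever the algorithm stops.

Suppose that $R\ge R^\star$. Then (10) gives $w\le\epsilon c^\star/3$, and (9) gives $c^+\le(1+\epsilon/3)c^\star$. Since $h_R^-(s_j^\star)=h(s_j^\star)$ for all $j$, Proposition 2(ii) applies with $(\bar c,\bar{\boldsymbol p})=(c^\star,\boldsymbol p^\star)$ and yields $c^-\ge c^\star$. Thus $c^--w\ge(1-\epsilon/3)c^\star$. The stopping test succeeds because $1+\epsilon/3\le(1+\epsilon)(1-\epsilon/3)$ for $\epsilon\le1$.

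Consequently, every guess satisfies $R\le2\Lambda$, and the guesses add up to at most $4\Lambda$. Each guess requires $2n\le12R\ln(12\Lambda/\epsilon)$ linear systems. Summing over the guesses completes the proof. □

If $N\ge M^2$, then a step has the same order of cost as one evaluation of $T_{\boldsymbol p}$. The stadium scenario of [1], with $M=142$ and $N=43{,}800$, is in this regime. We also always have $\gamma^\star\le p_{\max}\max_{i,j}g_{i,j}/\sigma^2$, so $\Lambda$ is at most logarithmic in the signal-to-noise ratio.

Two complements concern the accuracy of the powers and the effect of moving to the smallest accepted load. That load exists because the pairs in $\mathbb R_{++}\times\mathcal P$ that satisfy (3) and $x\le c$ form a nonempty compact set. Unlike the constants above, the constants $\kappa$ and $\kappa'$ below depend on the network.

**Proposition 6.** *(i) There is $\kappa$ such that every $h$-feasible pair satisfies $\max_i|\ln(p_i/p_i^\star)|\le\kappa\ln(c/c^\star)$. In particular, the powers returned by Algorithm 2 are within $O(\epsilon)$ of $\boldsymbol p^\star$.*

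*(ii) Fix $R\ge R^\star$ and $\varphi=h_R^+$. Starting from $(c_0,\boldsymbol p_0)$, let $c_{n+1}$ be the smallest load accepted by the oracle at $(c_n,\boldsymbol p_n)$, and let $\boldsymbol p_{n+1}$ solve (4) with $x=c_{n+1}$. There is $\kappa'$ such that, for all $n$,*

$$0\le c_{n+1}-c^\star\le\min\Big\{\frac{1+2R}{2+2R}(c_n-c^\star),\ \kappa'(c_n-c^\star)^2\Big\}.$$

*Proof.* (i) Let $u_i:=\ln(p_i/p_i^\star)$ and $\delta:=\ln(c/c^\star)\ge0$. Each $\ln s_j(c\boldsymbol1,\boldsymbol p)$ is concave in $(\boldsymbol u,\delta)$, and $\ln h(s)$ is convex and decreasing in $\ln s$. Hence $F_i:=\ln(f_i(c\boldsymbol1,\boldsymbol p)/c)$ is convex in $(\boldsymbol u,\delta)$. It vanishes at the origin and is nonpositive at feasible pairs, so its linearization at the origin is also nonpositive at these pairs.

Dividing this linearization by $-\partial F_i/\partial u_i>0$ gives $\boldsymbol u\ge\boldsymbol{Qu}-\delta\boldsymbol r$ with fixed $\boldsymbol Q$ and $\boldsymbol r$. The matrix $\boldsymbol Q$ has zero diagonal and positive off-diagonal entries, and its row sums are below one because $\sigma^2>0$. Therefore $\boldsymbol u\ge-\delta(\boldsymbol I-\boldsymbol Q)^{-1}\boldsymbol r$. Now choose $k$ with $p_k^\star=p_{\max}$. Then $u_k\le0$, and row $k$ gives $\sum_iQ_{ki}u_i\le\delta r_k$. Together with the lower bound, this inequality bounds each $u_i$, $i\ne k$, from above by a constant multiple of $\delta$.

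(ii) The lower bound is Proposition 2(i), and the linear bound is Proposition 3. Hence $e_n:=c_n-c^\star\to0$. By (i), the SINRs in (5) satisfy $z_j=s_j^\star+O(e_n)$. The derivative of $y\mapsto h_R^+(1/y)$ is locally Lipschitz, so $\alpha_j+\beta_j/s_j^\star\le h(s_j^\star)+O(e_n^2)$. Summing over each cell gives

$$\boldsymbol{Ap}^\star+\boldsymbol b\le c^\star(\boldsymbol I-\boldsymbol C)\boldsymbol p^\star+O(e_n^2)\boldsymbol p^\star.$$

Since $\beta_j\ge1$, the entries of $\boldsymbol b$ are bounded away from zero. It follows that $(1-O(e_n^2))(\boldsymbol{Ap}^\star+\boldsymbol b)\le c^\star(\boldsymbol I-\boldsymbol C)\boldsymbol p^\star$. For large $n$, inequality (3) thus holds with $\boldsymbol p'=\boldsymbol p^\star$ and $x=c^\star+O(e_n^2)$. Enlarging $\kappa'$ covers the remaining $n$. □

## 4. EXAMPLES

Our claims concern the worst case, so in place of simulations we analyze two families of networks. In both, $\gamma^\star<10$, and Algorithm 2 therefore solves $O(\ln(2/\epsilon))$ linear systems after its initialization, with an absolute constant.

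For a probed load $c$, the oracle in [1] iterates

$$\boldsymbol p'_{n+1}=P_{c\boldsymbol1}(\boldsymbol p'_n),\qquad\boldsymbol p''_{n+1}=\min\{P_{c\boldsymbol1}(\boldsymbol p''_n),p_{\max}\boldsymbol1\}$$

from $\boldsymbol p'_1=\boldsymbol0$ and $\boldsymbol p''_1=p_{\max}\boldsymbol1$. It certifies $c<c^\star$ when $\|\boldsymbol p'_n\|_\infty>\|\boldsymbol p''_n\|_\infty$.

**Proposition 7.** *For every $\sigma^2\in\,]0,1[$ there is a network with $M=N=2$ and $\gamma^\star=1$ with the following property. If $0<\epsilon\le1/2$ and $(1-\epsilon)c^\star\le c<c^\star$, then the oracle in [1] needs more than $\frac1{2\epsilon}\ln\frac\epsilon{\sigma^2}$ iterations to certify $c<c^\star$.*

*Proof.* Let $\mathcal N_i=\{i\}$, $p_{\max}=g_{i,i}=1$, $g_{1,2}=g_{2,1}=g:=2(1-\sigma^2)$, and $a_1=a_2=a:=(\ln2)/2$. At the pair $(1/2,\boldsymbol1)$, both SINRs are $1$ and both loads are $1/2$. This pair is the solution by Proposition 2(ii) and Fact 3.

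At $(c,\boldsymbol1)$ the SINRs are at most $1/(2c)$, and $h(1/(2c))\ge2c\,h(1)$ by Proposition 1(ii). Hence $P_{c\boldsymbol1}(\boldsymbol1)\ge\boldsymbol1$, and $\boldsymbol p''_n=\boldsymbol1$ for all $n$. By symmetry, $\boldsymbol p'_n=y_n\boldsymbol1$. Using Proposition 1(i) with $z=1$, together with $cg\le1$ and $a(\alpha_h(1)+\beta_h(1))=1/2$, we obtain

$$y_{n+1}\le\frac ac\big(\alpha_h(1)y_n+\beta_h(1)(cgy_n+\sigma^2)\big)\le\frac{y_n+\sigma^2}{1-\epsilon}.$$

Since $y_1=0$, we have $y_{n+1}\le\sigma^2(1-\epsilon)^{-n}/\epsilon\le\sigma^2e^{2\epsilon n}/\epsilon$. A certificate after $n$ iterations requires $y_{n+1}>1$. □

For $\epsilon=10^{-5}$ and $\sigma^2=10^{-6}$, this single certificate takes more than $10^5$ iterations. Algorithm 2 stops with $R=1$, after its initialization and $138$ linear systems.

The second example covers a whole class of methods. Consider a method that learns about the network only by evaluating $T_{\boldsymbol p}(\boldsymbol\rho)$ or $P_{\boldsymbol\rho}(\boldsymbol p)$ at points of its choice. The *history* of station $i$ consists of the $i$th coordinates of all past queries and answers. We call the method *label-free* if stations with equal histories receive equal loads and powers in the next query, and equal powers in the output.

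This class contains the algorithm of [1] with plain fixed point iterations from uniform vectors. It also contains normalized, damped, and extrapolated variants with uniform starting points, even if their scalar coefficients depend on all past answers. The proof below adapts the usual chain construction for lower bounds on first-order methods [17].

**Proposition 8.** *For every $M\ge5$ there is a network with $N=M$, $c^\star\le1$, and $\gamma^\star<10$ with the following property. If a label-free method outputs $\boldsymbol p\in\mathcal P$ after $n<M$ evaluations, then any load induced by $\boldsymbol p$ satisfies $\|\boldsymbol\rho\|_\infty\ge2^{M-n-2}/M$. In particular, a peak load of at most $2c^\star$ requires at least $M-3-\log_2M$ evaluations.*

*Proof.* Let $\mathcal N_i=\{i\}$, $a_i=g_{i,i}=p_{\max}=1$, and $\sigma^2=4^{-M-2}$. Set $g_{i+1,i}=2+\sigma^2$ for $i<M$, and let all other cross gains be $\sigma^2$. The interference plus noise of user $i$ is

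$$2\rho_{i+1}p_{i+1}+\sigma^2\Big(1+\sum_{k\ne i}\rho_kp_k\Big),\tag{11}$$

where the first term is absent for $i=M$.

For $\boldsymbol\rho=\boldsymbol1$ and $p_i=4^{1-i}\ge64\sigma^2$, expression (11) is at most $(\frac12+\frac7{192})p_i$. All SINRs then exceed $e-1$, so the solution exists and $c^\star\le1$.

At the optimum, $h(s_i^\star)=c^\star$ for every $i$, so all SINRs equal $\gamma^\star$. Multiplying the bounds $\gamma^\star\le p_i^\star/(2c^\star p_{i+1}^\star)$, $i<M$, and $\gamma^\star\le p_M^\star/\sigma^2$ gives

$$(2c^\star\gamma^\star)^M\le2c^\star/\sigma^2\le32\cdot4^M\le8^M.$$

Hence $\gamma^\star/\ln(1+\gamma^\star)=c^\star\gamma^\star\le4$, which implies $\gamma^\star<10$.

After $t$ evaluations, stations $1,\dots,M-t$ have equal histories. This is trivial for $t=0$. If it holds for $t$, then these stations receive equal values in the next query, and (11) shows that stations $1,\dots,M-t-1$ receive equal answers.

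The output therefore satisfies $p_1=\dots=p_m$, where $m:=M-n$. Let $\boldsymbol\rho\in\mathrm{Fix}(T_{\boldsymbol p})$. Since $h(s)\ge1/s$, expression (11) gives $\rho_i\ge2\rho_{i+1}$ for $i<m$. We also have $\rho_m\ge h(1/\sigma^2)\ge1/(2M)$, because $1+4^{M+2}\le e^{2M}$ for $M\ge5$. Hence $\rho_1\ge2^{m-1}/(2M)$. □

## 5. SUMMARY AND CONCLUSIONS

With known gains and exact arithmetic, the minimum peak load of a feasible load coupled network can be approximated and certified to relative accuracy $\epsilon$ with $O(\Lambda\ln(2\Lambda/\epsilon))$ linear systems, after an initialization of the same order of cost as one step. The only network parameter in this bound is the largest spectral efficiency at the optimum. No such bound holds for the earlier oracle or, more generally, for label-free evaluation methods. The order of the one-step guarantee is sharp at high SINR, but we have not shown that every algorithm based on linear systems must depend on $\Lambda$, and we have not analyzed rounding errors.

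## 6. REFERENCES

[1] R. L. G. Cavalcante and S. Stańczak, "Peak load minimization in load coupled interference networks," in *Proc. IEEE ICASSP*, 2017.

[2] I. Siomina and D. Yuan, "Analysis of cell load coupling for LTE network planning and optimization," *IEEE Trans. Wireless Commun.*, vol. 11, no. 6, 2012; arXiv:1201.4116.

[3] C. K. Ho, D. Yuan, L. Lei, and S. Sun, "Power and load coupling in cellular networks for energy optimization," *IEEE Trans. Wireless Commun.*, vol. 14, no. 1, 2015.

[4] R. L. G. Cavalcante, S. Stańczak, J. Zhang, and H. Zhuang, "Low complexity iterative algorithms for power estimation in ultra-dense load coupled networks," *IEEE Trans. Signal Processing*, vol. 64, no. 22, 2016.

[5] T. Piotrowski and R. L. G. Cavalcante, "The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: implications to wireless systems," *IEEE Trans. Signal Processing*, vol. 70, 2022.

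[6] R. L. G. Cavalcante and S. Stańczak, "Spectral radii of asymptotic mappings and the convergence speed of the standard fixed point algorithm," arXiv:1803.05671, 2018.

[7] C. J. Nuzman, "Contraction approach to power control, with non-monotonic applications," in *Proc. IEEE GLOBECOM*, 2007.

[8] H. Boche and M. Schubert, "A superlinearly and globally convergent algorithm for power control and resource allocation with general interference functions," *IEEE/ACM Trans. Networking*, vol. 16, no. 2, 2008.

[9] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, "Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications," in *Proc. ACM-SIAM SODA*, 2019.

[10] Z. Jiao, X. Yi, S. Jin, and G. Caire, "Rethinking fractional programming for joint uplink scheduling and power control in multicell wireless networks," arXiv:2607.01769, 2026.

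[11] A. Khan, "The interference-conjugate transform: the tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

[12] H. Boche and M. Schubert, "A calculus for log-convex interference functions," *IEEE Trans. Inform. Theory*, vol. 54, no. 12, 2008.

[13] J. Mairal, "Optimization with first-order surrogate functions," in *Proc. ICML*, 2013.

[14] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[15] R. M. Karp, "A characterization of the minimum cycle mean in a digraph," *Discrete Math.*, vol. 23, no. 3, 1978.

[16] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, 2013.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
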